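# Accurate Weighted Least Squares in Input-Sparsity Time and in Nested-Dissection Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted least squares with an $m\times n$ matrix $A$ and positive weights of unrestricted range. We give two randomized algorithms whose forward error, precision and running time are bounded independently of the weights and of the number of layers they form. Let $\|A\|\le1$, let $\chi$ be a given upper bound on the Stewart–Todd constant of $A$, and let $L=\log(m\chi/\epsilon)$. The first algorithm is a preconditioned iteration. It attains forward error $\epsilon\|\mathbf b\|$ in $\tilde O(n^\omega L+(\mathrm{nnz}(A)+n^2)L^2)$ bit operations, where $\omega$ is an exponent for matrix multiplication. The second takes a dissection tree for $A$ of logarithmic height. It attains the same error with $\tilde O(L)$ bit operations per arithmetic operation of unweighted nested dissection. Both extend to the Newton step at a well-centered interior point of a linear program, with small error in each component relative to the iterate. The algorithms use the entries of $A$ and multiword arithmetic.

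## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $n$, and let $D=\mathrm{diag}(d_1,\dots,d_m)$ be positive definite. The *weighted least-squares* (WLS) problem and its solution are

$$\min\|D^{1/2}(\mathbf b-A\mathbf x)\|,\qquad \mathbf x=A_D^\dagger\mathbf b,\qquad A_D^\dagger=(A^TDA)^{-1}A^TD.\tag{1}$$

Unmarked norms are 2-norms. In interior-point methods, electrical networks and finite element models of composite bodies, the weights $d_i$ spread over many orders of magnitude. The solution nevertheless stays bounded, by a theorem of Stewart [19] and Todd [21].

**Theorem 1** *The supremum $\chi_A$ of $\|A_D^\dagger\|$ over all positive definite diagonal $D$ is finite.*

Vavasis [22] therefore asked for algorithms whose forward error does not depend on $D$. We pose the task as follows: compute $\hat{\mathbf x}$ with

$$\|\hat{\mathbf x}-\mathbf x\|\le\epsilon\|\mathbf b\|,\tag{2}$$

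using a number of digits that is independent of $D$.

Dense direct methods do this in $O(mn^2)$ operations [13]. To reach large sparse problems, Bobrovnikova and Vavasis [3] introduced the iterative method MINRES-L. It groups the weights into $p$ layers of comparable size and solves a system of order $(1+p(p-1)/2)n$, so it is efficient only for small $p$. They asked whether the layering assumption can be dropped, whether a smaller system exists, how to precondition, and how to compute interior-point steps accurately.

Without weights, two general techniques improve on $mn^2$. Sketching takes about $\mathrm{nnz}(A)+n^\omega$ operations, which is known as input-sparsity time. Nested dissection takes about $\sum f_v^\omega$ operations, where the $f_v$ are the sizes of the fronts. This article shows that (2) can be attained at either cost, up to logarithmic factors, for every $D$.

Throughout, $m\ge2$, the matrix $A$ has no zero rows, and the data are scaled so that $\|A\|\le1$, $\|\mathbf b\|=1$ and $d_i\le1$. We are given $\epsilon\in(0,1/2]$ and a number $\chi\ge\chi_A$. Since $A_D^\dagger A=I$, we have $\chi\ge1$. Put

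$$\Gamma=m\chi/\epsilon,\qquad L=\log\Gamma .$$

We fix any $\omega$ greater than the exponent of matrix multiplication; $\omega=3$ corresponds to conventional arithmetic. The notation $\tilde O$ hides powers of $\log m$ and $\log L$ only. The weights are floating-point numbers with arbitrary integer exponents. We do not count the nearly linear time needed to read and sort them.

**Theorem 2** *There is a randomized algorithm that, for every $D$, attains (2) with probability at least $1-1/m$ in*

$$\tilde O\big(n^\omega L+(\mathrm{nnz}(A)+n^2)L^2\big)$$

*bit operations. It works with numbers of $\tilde O(L)$ bits. A further right-hand side costs only the second term.*

A *dissection tree* is a rooted binary tree whose leaves partition the rows of $A$. For a node $v$, let $A_v$ be $A$ with all rows not below $v$ set to zero. The *boundary* $B_v$ is the set of columns that are nonzero in both $A_v$ and $A-A_v$. The *front* $F_v$ of a leaf is the set of nonzero columns of $A_v$. The front of any other node is the union of the boundaries of its two children. Let $f_v$ be $|F_v|$, plus the number of rows of $v$ if $v$ is a leaf.

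**Theorem 3** *Given a dissection tree with $h$ levels, there is a randomized algorithm that, for every $D$, attains (2) with probability at least $1-1/m$ in*

$$\tilde O\Big(hL\sum_v f_v^\omega\Big)$$

*bit operations. It works with numbers of $\tilde O(hL)$ bits. It reduces (1) to a square system of order at most $n+\sum_v|B_v|$ and condition number at most $m^{O(1)}\chi^3$.*

For local discretizations on regular grids in two and three dimensions, the usual trees give costs $\tilde O(m^{\omega/2}L)$ and $\tilde O(m^{2\omega/3}L)$. The square system then has order $O(m)$, even if every row is in a layer of its own.

These theorems remove the layering assumption when the entries of $A$ are available. They are not matrix-free methods, and they are not statements about a fixed hardware precision.

The article has the following plan. Section 2 describes layers and the treatment of roundoff, and Section 3 reviews earlier work. Section 4 gives a subroutine common to both algorithms. Sections 5 and 6 prove Theorem 2, and Sections 7 and 8 prove Theorem 3. Section 9 treats interior-point methods.

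## 2 Layers and Precision

Let $\eta\le1/2$ be a power of two, to be chosen by each algorithm. *Layer $k$*, for $k=1,2,\dots$, consists of the rows with $\eta^k<d_i\le\eta^{k-1}$. At most $m$ layers are nonempty, and we assume no gaps between them. Let $E_k$ be the diagonal 0–1 matrix that selects layers $1,\dots,k$, with $E_0=0$. Let $V_k$ be the row space of $E_kA$.

The next lemma is a variant of Lemma 1 of [3]. We write $M^+$ for the pseudoinverse.

**Lemma 1** *If $M$ is obtained from $A$ by setting some rows to zero, then $\|M^+\|\le\chi_A$.*

PROOF. Let $\mathbf c=M\mathbf y$. Solve (1) with data $\mathbf c$, weight 1 on the retained rows and weight $t$ on the others. The solution satisfies $\|\mathbf x_t\|\le\chi_A\|\mathbf c\|$, and comparison with $\mathbf y$ gives $\|M\mathbf x_t-\mathbf c\|^2\le t\|A\mathbf y\|^2$. A limit point as $t\to0$ solves $M\mathbf x=\mathbf c$ and has norm at most $\chi_A\|\mathbf c\|$. ∎

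We use $\chi$ only as a bound on $\|A_D^\dagger\|$ for the given $D$ and on $\|M^+\|$ for particular matrices $M$. Theorem 2 needs $M=E_kA$. Theorem 3 needs $M=E_kA_v$ and $M=E_kA_v+A-A_v$. Any $\chi$ that bounds these norms may be used, even if it is much smaller than $\chi_A$. For $D=I$, Theorem 2 needs only $\chi\ge\|A^+\|$.

Call a number *moderate* if it is at most $\Gamma^{C}$ for an absolute constant $C$, and call a matrix moderate if its norm is. We rely on two published results.

* *Fast linear algebra* (Demmel, Dumitriu and Holtz [9]). Suppose a matrix has dimensions at most $d$, and it and its pseudoinverse have norms at most $2^\ell$. Its inverse, if it is positive definite, and its orthonormal QR factor, if it has full column rank, can be computed within $2^{-\ell}$ in $\tilde O(d^\omega\ell)$ bit operations. So can a product of two matrices of such size and norm.
* *Sparse embeddings* (Cohen [7]). There is a random matrix $\Theta$ with $O(d\log(d/\delta))$ rows and $O(\log(d/\delta))$ nonzeros per column, each of magnitude at most 1, with the following property. For any fixed $Y$ with $d$ columns, with probability at least $1-\delta$,
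$$\tfrac12Y^TY\preceq(\Theta Y)^T(\Theta Y)\preceq\tfrac32Y^TY.\tag{3}$$

Each random step below uses fresh random bits and is given failure probability $m^{-C}$ for a large constant $C$. There are $m^{O(1)}$ such steps, so all succeed with probability at least $1-1/m$.

**Lemma 2** *Consider the following operations on moderate matrices of dimensions at most $d\le m^{O(1)}$:*

*(a) forming a sum or product;*

*(b) inverting a positive definite matrix whose inverse is moderate;*

*(c) finding, with the help of random choices, orthonormal bases for the row space and null space of a matrix $Y$ of unknown rank, where $Y^+$ is moderate.*

*There is a constant $C$ such that, if the operands are known within $e\le\Gamma^{-C}$, then the result is found within $\Gamma^Ce$ in $\tilde O(d^\omega\log(1/e))$ bit operations. The exact bases in (c) depend only on $Y$ and the random choices.*

PROOF. Parts (a) and (b) follow from the first cited result and the usual perturbation bounds.

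For (c), let $\gamma\le1$ be a lower bound for the nonzero singular values of $Y$, with $1/\gamma$ moderate. Let $P$ be the projector on the row space, and let $\|\hat Y-Y\|\le e\le\gamma/2$. Each singular value of $\hat Y$ is at most $e$ or at least $\gamma/2$, and the number of large ones is $r=\operatorname{rank}Y$. Let $P'$ project on the right singular vectors belonging to the large ones. A unit null vector $\mathbf y$ of $Y$ has $\|P'\mathbf y\|\le2e/\gamma$, so $\|P-P'\|\le2e/\gamma$. Also,
$$\|I-e(\hat Y^T\hat Y+eI)^{-1}-P'\|\le4e/\gamma^2 .$$
One inversion thus gives $P$ to the stated accuracy, and rounding its trace gives $r$.

Draw $\Omega$ with $r$ columns and independent entries uniform on $[-1,1]$. The basis is the orthonormal QR factor of $P\Omega$, normalized so that the triangular factor has positive diagonal. It remains to check that $(P\Omega)^+$ is moderate. Write $P=UU^T$ with $U^TU=I$. The distance from a column of $U^T\Omega$ to the span of the others is $|\mathbf w^T\mathbf z|$, where $\mathbf z$ is a column of $\Omega$ and $\mathbf w$ is an independent unit vector. Some entry of $\mathbf w$ has magnitude at least $d^{-1/2}$, so this distance is below $s$ with probability at most $s\sqrt d$. Hence $\|(U^T\Omega)^{-1}\|\le\sqrt d/s$ except with probability $sd^{3/2}$. Take $s=m^{-O(1)}$, and treat $I-P$ in the same way. ∎

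An algorithm has $r$ *rounds* if its operations are of these kinds and fall into $r$ groups, each using only the data and the results of earlier groups. By Lemma 2, carrying $O(rL)$ bits between operations reproduces the exact results within $\Gamma^{-C}$, for any prescribed constant $C$. We may therefore describe an algorithm in exact arithmetic, provided that it has few rounds. One round per layer would be far too many.

## 3 Previous Work

The NSH method [22] and the complete orthogonal decomposition of Hough and Vavasis [13] have forward error bounds independent of $D$. Their pivot order is dictated by the weights, so it need not respect a fill-reducing order. The bound for MINRES-L [3] grows exponentially with the number of layers and rests on an unproved model of roundoff. Carson and Oktay [4] study mixed-precision iterative refinement for WLS. Monteiro, O'Neal and Tsuchiya [17] show that a basis of maximum weight is a preconditioner whose quality does not depend on $D$. Its iteration bound is polynomial, rather than logarithmic, in the Stewart–Todd constant.

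Preconditioning by a sketch goes back to Rokhlin and Tygert [18], and input-sparsity time to Clarkson and Woodruff [6]. Epperly, Meier and Nakatsukasa [10] give normwise backward stable versions. Ghadiri, Peng and Vempala [12] bound the bit complexity of weighted regression. Kelner [14] solves linear systems of condition number $\kappa$ in $\tilde O(n\,\mathrm{nnz}\log(\kappa/\epsilon))$ bit operations. Applied to (1), all these analyses need a precision or time that grows with $\log\operatorname{cond}(D)$. Shortening the large gaps between weights still leaves this logarithm at least proportional to the number of layers. The same objection applies to nested dissection [16] on the normal equations.

For graph Laplacians, a wide range of weights can be reduced to several narrow ones by contracting heavy edges and discarding light ones; see, for example, Cohen et al. [8]. Section 5 follows this idea. For a general matrix, however, contraction destroys sparsity and requires rank decisions.

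With exact field arithmetic, independent rows and rank profiles can be found in input-sparsity time [5, 20], and nested dissection extends to general nonsingular matrices [1]. The block triangular form produced in Section 4 is related to the one that Kitahara and Tsuchiya [15] use to compare WLS with its limit. The splitting of a space by a projector and a random matrix is taken from spectral divide and conquer [9].

## 4 Computing a Layered Basis

Let the rows of a matrix $X$ be divided into ordered layers, and let $X_{\le k}$ consist of the rows in layers up to $k$. A *layered basis* for $X$ is a matrix $Q=[Q_1,Q_2,\dots]$ with orthonormal columns such that $[Q_1,\dots,Q_k]$ spans the row space of $X_{\le k}$ for every $k$. We say that the columns of $Q_k$ are in layer $k$. A block may be empty.

**Lemma 3** *Let $X$ be $\mu\times\nu$, with $\mu,\nu\le m^{O(1)}$. Suppose $X$ and all the $X_{\le k}^+$ are moderate. Then a layered basis can be computed in $O(\log m)$ rounds and $\tilde O(\mathrm{nnz}(X)+\mu+\nu^\omega)$ arithmetic operations.*

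PROOF. Number the nonempty layers $1,\dots,p$. Let $W_k$ be the row space of $X_{\le k}$, with $W_0=\{\mathbf 0\}$ and $W_{p+1}=\mathbf R^\nu$. We bisect intervals of layers. At an interval $(i,j]$ we hold an orthonormal basis $Z$ of $W_j\cap W_i^\perp$, with $d$ columns, say. We start from $(0,p+1]$ and $Z=I$, and we stop when $d=0$ or $j=i+1$.

Otherwise let $k=\lfloor(i+j)/2\rfloor$, and let $X'$ consist of layers $i+1,\dots,k$. The range of $Z$ is the orthogonal sum of $W_k\cap W_i^\perp$ and $W_j\cap W_k^\perp$. The matrix $X'$ vanishes on the second space. On the first,
$$\|X'\mathbf y\|=\|X_{\le k}\mathbf y\|\ge\|\mathbf y\|/\|X_{\le k}^+\|.$$
Form $Y=(\Theta X')Z$, where $\Theta$ is a sparse embedding for dimension $d$. By (3), $Y^+$ is moderate, and $Z$ maps the row space and null space of $Y$ onto the two summands. Lemma 2(c), followed by multiplication with $Z$, gives the bases for $(i,k]$ and $(k,j]$.

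This step takes $O(1)$ rounds. Its cost is $\tilde O(1)$ for each row and each nonzero of $X'$, plus $\tilde O(\nu d^{\omega-1})$. At any one depth of the recursion the matrices $X'$ use disjoint rows, and the numbers $d$ sum to at most $\nu$. There are $O(\log m)$ depths. ∎

## 5 An Iterative Method for General Matrices

In this section and the next, $\eta$ is the largest power of two with

$$\sqrt\eta\le\frac{\epsilon}{8m\chi^5}.\tag{4}$$

The layers are thus wide, but $1/\eta$ is moderate. The algorithm is as follows.

1. Compute a layered basis $Q$ for $A$, and set $\mathbf y=\mathbf 0$.
2. For each nonempty layer $k$, in increasing order, let $Z_k=[Q_k,Q_{k+1}]$. Find the $\mathbf u$ that minimizes
$$\|D^{1/2}(E_{k+1}-E_{k-1})(\mathbf b-A\mathbf y-AZ_k\mathbf u)\|,\tag{5}$$
and replace $\mathbf y$ by $\mathbf y+Z_k\mathbf u$.
3. Return $\hat{\mathbf x}=\mathbf y$.

A stage with empty $Z_k$ does nothing. Consecutive stages overlap by one layer, which is why no gap in the weights is needed.

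After scaling, (5) is an ordinary least-squares problem $\min\|\mathbf c-Y\mathbf u\|$ with
$$Y=\eta^{-(k-1)/2}D^{1/2}(E_{k+1}-E_{k-1})AZ_k .$$
The range of $Z_k$ lies in $V_{k+1}$, and $E_{k-1}AZ_k=0$. The singular values of $Y$ therefore lie in $[\eta/\chi,1]$. We keep $Y$ in factored form, compute $G=(\Theta Y)^T(\Theta Y)$ and its inverse, and iterate

$$\mathbf u\leftarrow\mathbf u+\tfrac34G^{-1}Y^T(\mathbf c-Y\mathbf u)\tag{6}$$

from $\mathbf u=\mathbf 0$. By (3), the eigenvalues of $G^{-1}Y^TY$ lie in $[2/3,2]$. Each step thus reduces the error by a factor of at least two in the norm $\|Y\cdot\|$, and perturbations of the steps accumulate as a geometric series. If $\mathbf c$ is moderate, then $O(L)$ steps with $O(L)$-bit numbers give the new $\mathbf y$ within $\sqrt\eta$ of the exact update. This allows for errors of size $\Gamma^{-C}$ in $Q$ and $G^{-1}$.

## 6 Convergence Analysis for General Matrices

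There may be $n$ active stages, and a single stage can amplify earlier errors. We must show that the amplifications do not compound. Define a linear map $H_k$ by
$$H_k\mathbf e=\arg\min\{\|D^{1/2}A\mathbf s\|:\ \mathbf s-\mathbf e\perp V_k\}.$$
Then $H_0=0$, and $H_k=I$ for the last nonempty layer. If layer $k$ is empty, then $H_k=H_{k-1}$. A minimizer remains a minimizer over a smaller affine space that contains it, so

$$H_kH_{k-1}=H_{k-1}.\tag{7}$$

**Lemma 4** *For all $k$ and $\mathbf e$, $\ \|H_k\mathbf e\|\le2\chi^3\|E_kA\mathbf e\|$.*

PROOF. Write $E=E_k$, $\bar E=I-E$, $t=\eta^k$ and $\mathbf s=H_k\mathbf e$. The weights exceed $t$ on $E$ and are at most $t$ on $\bar E$. Comparing $\mathbf s$ with the feasible vector $(EA)^+EA\mathbf e$ gives
$$\|D^{1/2}\bar EA\mathbf s\|\le\sqrt t\,\chi\|EA\mathbf e\|.$$
By optimality $A^TDA\mathbf s\in V_k$, and hence $A^TD\bar EA\mathbf s\in V_k$. The latter vector equals $A^T\mathbf z$ for some $\mathbf z=E\mathbf z$ with
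$$\|\mathbf z\|\le\chi\|D\bar EA\mathbf s\|\le t\chi^2\|EA\mathbf e\|.$$
Thus $A^TDA\mathbf s=A^TD(EA\mathbf e+D^{-1}\mathbf z)$, that is, $\mathbf s=A_D^\dagger(EA\mathbf e+D^{-1}\mathbf z)$. Its norm is at most $\chi(1+\chi^2)\|EA\mathbf e\|$. ∎

**Lemma 5** *Suppose each update in step 2 is computed within $\sqrt\eta$. Then every iterate has norm at most $7\chi^3$, and $\|\hat{\mathbf x}-\mathbf x\|\le\epsilon$.*

PROOF. We show by induction that, after the $j$th stage, which treats layer $k$, we have $\|H_k(\mathbf y-\mathbf x)\|\le j\epsilon/m$.

Let $\mathbf y$ be the iterate before this stage, and let $\mathbf y'$ be its exact update. The minimizer of the full objective (1) over $\mathbf y+V_{k-1}^\perp$ is
$$\tilde{\mathbf x}=\mathbf x+H_{k-1}(\mathbf y-\mathbf x).$$
By induction $\|\tilde{\mathbf x}\|\le2\chi$, so $\tilde{\mathbf r}=\mathbf b-A\tilde{\mathbf x}$ has norm at most $3\chi$.

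Let $\mathbf z$ be the projection of $\mathbf y'-\tilde{\mathbf x}$ on $V_{k+1}$. It is orthogonal to $V_{k-1}$, so it lies in the range of $Z_k$. With $E=E_{k+1}$, the optimality conditions for $\mathbf y'$ and $\tilde{\mathbf x}$ give
$$\mathbf z^TA^TDE(\mathbf b-A\mathbf y')=0,\qquad \mathbf z^TA^TD\tilde{\mathbf r}=0.$$
Since $EA(\mathbf y'-\tilde{\mathbf x})=EA\mathbf z$, it follows that
$$\|D^{1/2}EA\mathbf z\|^2=-\mathbf z^TA^TD(I-E)\tilde{\mathbf r}\le3\chi\eta^{k+1}\|\mathbf z\|.$$
Moreover, $\|\mathbf z\|\le\chi\|EA\mathbf z\|\le\chi\eta^{-(k+1)/2}\|D^{1/2}EA\mathbf z\|$. Combining these inequalities yields $\|D^{1/2}EA\mathbf z\|\le3\chi^2\eta^{(k+1)/2}$, and therefore

$$\|E_kA\mathbf z\|\le3\chi^2\sqrt\eta,\qquad\|\mathbf z\|\le3\chi^3.\tag{8}$$

The computed update $\mathbf y''$ thus has $\|E_kA(\mathbf y''-\tilde{\mathbf x})\|\le4\chi^2\sqrt\eta$. By (7),
$$H_k(\mathbf y''-\mathbf x)=H_{k-1}(\mathbf y-\mathbf x)+H_k(\mathbf y''-\tilde{\mathbf x}).$$
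By Lemma 4 and (4), the last term has norm at most $8\chi^5\sqrt\eta\le\epsilon/m$. This completes the induction, and the last stage gives the error bound.

By (8), the projection of $\mathbf y'$ on $V_{k+1}$ has norm at most $5\chi^3$. Its other component comes only from earlier rounding errors and has norm at most $m\sqrt\eta\le1$. Hence $\|\mathbf y''\|\le7\chi^3$. ∎

PROOF OF THEOREM 2. The norm bound in Lemma 5 keeps the right-hand side of each successive stage moderate. Iteration (6) therefore supplies the accuracy that the lemma requires, and (2) holds.

Step 1 costs $\tilde O((\mathrm{nnz}(A)+n^\omega)L)$ bit operations, by Lemmas 2 and 3. Suppose stage $k$ involves $z_k$ nonzeros of $A$ and $n_k$ columns of $Q$. Then $\sum z_k\le2\,\mathrm{nnz}(A)$ and $\sum n_k\le2n$. Applying $\Theta$ to the sparse rows first, we obtain $G^{-1}$ in $\tilde O((z_k+nn_k^{\omega-1})L)$ bit operations. The right-hand side, the iteration and the update of $\mathbf y$ take $\tilde O((z_k+nn_k)L^2)$. Summing over $k$ gives the bound. Only the last group of costs recurs for a new $\mathbf b$. ∎

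## 7 A Layered System for Sparse Matrices

A layered basis for a sparse matrix is usually dense. We now replace it by small bases, two for each node of a dissection tree. In this section and the next, $\eta=1/2$.

The normal equations state that $A^TD\mathbf r=\mathbf 0$ for $\mathbf r=A\mathbf x-\mathbf b$. In a network, $A_v^TD\mathbf r$ is the current leaving the subdomain $v$. We introduce these currents as unknowns. As in MINRES-L, the purpose of the extra unknowns is to make all coefficients bounded. Here, however, they are indexed by subdomains rather than by layers.

Let $V_{v,k}$ be the row space of $E_kA_v$, and let $R_v$ be the row space of $A-A_v$. Define
$$U_{v,k}=V_{v,k}\cap R_v,\qquad U_v=\textstyle\bigcup_kU_{v,k}.$$
Vectors in $U_v$ are supported on $B_v$, and $U_v=\{\mathbf 0\}$ at the root. In matroid theory $U_v$ is called the guts of the separation.

Let $P_v$ be an orthonormal basis of $U_v$, with columns assigned to layers so that those in layers up to $k$ span $U_{v,k}$. For a leaf, let $X_v$ consist of its rows. For a node with children $c$ and $c'$, let $X_v=[P_c,P_{c'}]^T$. In both cases the rows of $X_v$ carry layers and are supported on $F_v$. Let $Q_v$ be a layered basis for $X_v$, and let $W_{v,k}$ be the row space of $(X_v)_{\le k}$.

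**Lemma 6** *For every $v$ and $k$:*

*(a) $U_{v,k}\subset W_{v,k}\subset V_{v,k}$.*

*(b) $\|(X_v)_{\le k}^+\|\le\chi$.*

*(c) If $\mathbf y\perp U_{v,k}$, then there is $\mathbf z\perp V_{v,k}$ with $\mathbf z-\mathbf y\perp U_v$ and $\|\mathbf z\|\le\chi\|\mathbf y\|$.*

PROOF. For a leaf, (a) is immediate and (b) is Lemma 1. Suppose $v$ has children $c$ and $c'$.

The second inclusion in (a) is clear. For the first, write $\mathbf a\in U_{v,k}$ as $\mathbf a_c+\mathbf a_{c'}$ with $\mathbf a_c\in V_{c,k}$ and $\mathbf a_{c'}\in V_{c',k}$. Then $\mathbf a_c=\mathbf a-\mathbf a_{c'}\in R_c$, so $\mathbf a_c\in U_{c,k}$. Likewise $\mathbf a_{c'}\in U_{c',k}$.

For (b), write $X=(X_v)_{\le k}$ and take any $\mathbf y$. Let $\mathbf y_c$ be its projection on $U_{c,k}$. Since $U_{c,k}^\perp=V_{c,k}^\perp+R_c^\perp$, there is $\mathbf w_c\perp R_c$ with $\mathbf y-\mathbf y_c-\mathbf w_c\perp V_{c,k}$. Define $\mathbf y_{c'}$ and $\mathbf w_{c'}$ similarly, and put $\mathbf y'=\mathbf y-\mathbf w_c-\mathbf w_{c'}$.

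The space $R_c$ contains the rows of $X$ and of $A_{c'}$, and symmetrically for $R_{c'}$. Hence $X\mathbf y'=X\mathbf y$ and $E_kA_c\mathbf y'=E_kA_c\mathbf y_c$, and the same holds for $c'$. It follows that
$$\|E_kA_v\mathbf y'\|^2\le\|\mathbf y_c\|^2+\|\mathbf y_{c'}\|^2=\|X\mathbf y\|^2.$$
By Lemma 1, the projection of $\mathbf y'$ on $V_{v,k}$ has norm at most $\chi\|X\mathbf y\|$. By (a), its image under $X$ is $X\mathbf y$. This proves (b).

In (c), for any node, $\mathbf y\in V_{v,k}^\perp+R_v^\perp$. The equations $E_kA_v\mathbf z=\mathbf 0$ and $(A-A_v)\mathbf z=(A-A_v)\mathbf y$ are therefore consistent. Their solution of least norm has the required properties, by Lemma 1. ∎

Let $\Lambda_v$ be the diagonal matrix with entry $2^{-k}$ for each column of $P_v$ in layer $k$. Define $T_v$ in the same way from $Q_v$. Let $\theta\in\{1/2,1\}$; the value $1/2$ is needed only in Section 9. For $\mathbf r\in\mathbf R^m$ and $\mathbf g=(\mathbf g_v)$, where $\mathbf g_v$ has $\dim U_v$ entries, define $K(\mathbf r,\mathbf g)$ to have the blocks

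$$K_v(\mathbf r,\mathbf g)=\begin{cases}T_v^{-\theta}Q_v^T\big(A_v^TD^\theta\mathbf r-P_v\Lambda_v^\theta\mathbf g_v\big),&v\text{ a leaf},\\[3pt] T_v^{-\theta}Q_v^T\big(P_c\Lambda_c^\theta\mathbf g_c+P_{c'}\Lambda_{c'}^\theta\mathbf g_{c'}-P_v\Lambda_v^\theta\mathbf g_v\big),&\text{otherwise}.\end{cases}\tag{9}$$

Each coefficient of $K$ is, up to sign, an inner product $\mathbf q^T\mathbf a$ times a ratio of weights. Here $\mathbf q$ is a column of $Q_v$ in some layer $k$, and $\mathbf a$ is a row of $X_v$ or a column of $P_v$ in some layer $j$. If $j<k$, then $\mathbf a\in W_{v,k-1}$ by Lemma 6(a), and the inner product is zero. If $j\ge k$, the ratio is at most 2. So every coefficient has magnitude at most 2. The algorithm sets the coefficients with $j<k$ to zero without computing them, and thus never multiplies a rounding error by a large ratio of weights.

The system to be solved, with $\theta=1$, is

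$$K(A\mathbf x,\mathbf g)=K(\mathbf b,\mathbf 0).\tag{10}$$

## 8 Analysis of the Sparse System

For a right-hand side $\mathbf e=(\mathbf e_v)$, put $\mathbf s_v=Q_vT_v^\theta\mathbf e_v$.

**Lemma 7** *Given $\mathbf r$ and $\mathbf e$, the equation $K(\mathbf r,\mathbf g)=\mathbf e$ has a solution $\mathbf g$ if and only if*

$$A^TD^\theta\mathbf r=\sum_w\mathbf s_w.\tag{11}$$

*The solution is then unique, and $\|\mathbf g\|_\infty\le2\chi(\|\mathbf r\|_1+\|\mathbf e\|_1)$. Furthermore, for every $\mathbf e$, equation (11) has a solution with $\|\mathbf r\|\le\chi\|\mathbf e\|_1$.*

PROOF. By Lemma 6(a), the vector in parentheses in (9) lies in the range of $Q_v$. The equation at $v$ says that this vector equals $\mathbf s_v$. Summing over subtrees, we see that the equations are equivalent to

$$P_v\Lambda_v^\theta\mathbf g_v=A_v^TD^\theta\mathbf r-\sum_{w\le v}\mathbf s_w\quad\text{for all }v,\tag{12}$$

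where $w\le v$ means that $w$ is in the subtree rooted at $v$. At the root this is (11).

Conversely, assume (11). The right side of (12) lies in the row space of $A_v$. It also equals
$$\sum_{w\not\le v}\mathbf s_w-(A-A_v)^TD^\theta\mathbf r.$$
We claim that every $\mathbf s_w$ here lies in $R_v$. If $w$ is not an ancestor of $v$, then the rows of $A_w$ lie in $R_v$. If it is, let $c$ be its child with $v\le c$, and let $c'$ be the other child. Then $\mathbf s_w\in U_c+U_{c'}$, where $U_c\subset R_c\subset R_v$ and $U_{c'}$ lies in the row space of $A_{c'}$, hence in $R_v$. The right side of (12) thus lies in $U_v$, and (12) determines $\mathbf g_v$.

To bound $\mathbf g$, let $\mathbf y$ be a column of $P_v$ in layer $k$. Lemma 6(c) gives $\mathbf z\perp V_{v,k-1}$ with $\mathbf z^TP_v=\mathbf y^TP_v$ and $\|\mathbf z\|\le\chi$. Multiply (12) by $\mathbf z^T$. The left side becomes $2^{-k\theta}$ times the corresponding entry of $\mathbf g_v$. On the right, $\mathbf z$ annihilates all rows of $A_v$ and all columns of the $Q_w$ that are in layers before $k$. The remaining ones carry factors at most $2\cdot2^{-k\theta}$. The bound follows.

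Finally, a column $\mathbf q$ of $Q_w$ in layer $k$ lies in $V_k$. So $\mathbf q=A^T\mathbf z$ for some $\mathbf z=E_k\mathbf z$ with $\|\mathbf z\|\le\chi$. Then
$$2^{-k\theta}\mathbf q=A^TD^\theta(2^{-k\theta}D^{-\theta}\mathbf z),$$
and the vector in parentheses has norm at most $\chi$. Combine these vectors with the entries of $\mathbf e$ as coefficients. ∎

**Lemma 8** *System (10) is square and nonsingular, with condition number at most $m^{O(1)}\chi^3$. The $\mathbf x$-part of its solution solves (1).*

PROOF. Given $\mathbf e$, take $\mathbf r$ from the last part of Lemma 7. Then $K(A\mathbf x,\mathbf g)=\mathbf e$ is solvable for $\mathbf g$ exactly when $A^TDA\mathbf x=A^TD\mathbf r$, that is, when $\mathbf x=A_D^\dagger\mathbf r$. The map $(\mathbf x,\mathbf g)\mapsto K(A\mathbf x,\mathbf g)$ is therefore a bijection, and
$$\|\mathbf x\|\le\chi^2\|\mathbf e\|_1,\qquad\|\mathbf g\|_\infty\le4\sqrt m\,\chi^3\|\mathbf e\|_1.$$
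The order of the system is $n+\sum\dim U_v\le n+\sum|B_v|=O(m^2)$. The coefficients of $K$ are at most 2 in magnitude, which gives the condition bound. The last claim is Lemma 7 with $\mathbf r=A\mathbf x-\mathbf b$ and $\mathbf e=\mathbf 0$. ∎

PROOF OF THEOREM 3. We construct and solve (10) in three steps.

*Step 1: the spaces $U_v$.* This step does not involve the weights. Define $\Sigma_v$ on the boundary by
$$\mathbf y^T\Sigma_v\mathbf y=\min\{\|A_v\mathbf x\|^2:\ \mathbf x_{B_v}=\mathbf y\}.$$
Ordinary nested dissection computes these matrices from the leaves upward. The frontal matrix $\Phi$ on $F_v$ is $A_v^TA_v$ at a leaf and $\Sigma_c+\Sigma_{c'}$ otherwise. With $B=B_v$ and $J=F_v\setminus B_v$,
$$\Sigma_v=\Phi_{BB}-\Phi_{BJ}\Phi_{JJ}^{-1}\Phi_{JB}.$$
The pivot block $\Phi_{JJ}$ is a Schur complement of a principal submatrix of $A^TA$, so $\Phi_{JJ}\succeq\chi^{-2}I$.

A pass from the root downward gives the frontal blocks of $C=(A^TA)^{-1}$, by the selected inversion formula [11]
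$$C_{F_vF_v}=\begin{pmatrix}\Phi_{JJ}^{-1}&0\\0&0\end{pmatrix}+NC_{BB}N^T,\qquad N=\begin{pmatrix}-\Phi_{JJ}^{-1}\Phi_{JB}\\ I\end{pmatrix}.$$

Now consider the parallel sum [2] of the two sides of the separation,
$$\psi(\mathbf y)=\min_{\mathbf x}\big\{\|A_v(\mathbf y-\mathbf x)\|^2+\|(A-A_v)\mathbf x\|^2\big\}.$$
Minimize first over the entries of $\mathbf x$ outside $B$, each of which occurs in only one term. The two terms become quadratic forms on $B$ with matrices $\Sigma_v$ and $C_{BB}^{-1}-\Sigma_v$. Minimizing over $\mathbf x_B$ then gives
$$\psi(\mathbf y)=\mathbf y_B^T(\Sigma_v-\Sigma_vC_{BB}\Sigma_v)\mathbf y_B.$$
The form $\psi$ vanishes exactly on $\ker A_v+\ker(A-A_v)=U_v^\perp$. For $\mathbf y\in U_v$ and any $\mathbf x$, Lemma 1 gives
$$\|\mathbf y\|^2=\mathbf y^T(\mathbf y-\mathbf x)+\mathbf y^T\mathbf x\le\chi\|\mathbf y\|\big(\|A_v(\mathbf y-\mathbf x)\|+\|(A-A_v)\mathbf x\|\big).$$
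So the nonzero eigenvalues of $\psi$ are at least $1/(2\chi^2)$. Lemma 2(c) yields an orthonormal basis $O_v$ of $U_v$.

*Step 2: the bases $Q_v$ and $P_v$.* Proceed from the leaves upward. By Lemma 6(b), Lemma 3 applies to $X_v$ and gives $Q_v$.

Next form $Q_v^TO_v$, whose rows inherit the layers of $Q_v$. Its rows in layers after $k$ map $\mathbf u$ to a vector whose norm is the distance from $\mathbf y=O_v\mathbf u$ to $W_{v,k}$. By Lemma 6(a), this distance is zero exactly when $\mathbf y\in U_{v,k}$. If instead $\mathbf y\perp U_{v,k}$, the vector $\mathbf z$ of Lemma 6(c) gives
$$\|\mathbf y\|^2=\mathbf z^T\mathbf y\le\chi\|\mathbf y\|\operatorname{dist}(\mathbf y,W_{v,k}).$$
Hence Lemma 3 applies to $Q_v^TO_v$ with its layers in reverse order. Multiply the resulting basis by $O_v$. The columns in layers after $k$ then span $U_v\cap U_{v,k}^\perp$, so the others span $U_{v,k}$. This is $P_v$.

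*Step 3: the solution of (10).* The only unknowns shared by the equations in the subtree of $v$ and the remaining equations are $\mathbf x_{B_v}$ and $\mathbf g_v$. Nested dissection on the normal equations of (10), along the same tree, therefore has fronts of size at most $4f_v$. By Lemma 8, all pivot blocks and their inverses are moderate. Elimination and back substitution give $\mathbf x$.

Steps 1 and 3 take $O(h)$ rounds, and step 2 takes $O(h\log m)$. Node $v$ requires $\tilde O(f_v^\omega)$ arithmetic operations. Lemma 2 now gives the stated precision and cost. ∎

## 9 Application to Interior-Point Methods

Consider the linear program with constraints $A^T\mathbf x=\mathbf b$, $\mathbf x\ge\mathbf 0$, at a feasible interior point with dual slack $\mathbf s$. Put $\mu=\mathbf x^T\mathbf s/m$ and $d_i=x_i/s_i$. As explained in [3], it is not enough to compute the Newton step accurately in norm. The errors in $\Delta x_i$ and $\Delta s_i$ must be small compared with $x_i$ and $s_i$.

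Let $\Pi$ be the orthogonal projector on the range of $D^{1/2}A$. For a centering parameter $\sigma\in[0,1]$, put $w_i=(x_is_i-\sigma\mu)/\sqrt{x_is_i}$. The Newton equations give

$$\frac{\Delta s_i}{s_i}=-\frac{(\Pi\mathbf w)_i}{\sqrt{x_is_i}},\qquad\frac{\Delta x_i}{x_i}=-\frac{(\mathbf w-\Pi\mathbf w)_i}{\sqrt{x_is_i}}.\tag{13}$$

Suppose the point is well centered, in the sense that $x_is_i\ge\beta\mu$ for all $i$, with $0<\beta\le1$. Then $\|\mathbf w\|\le2\sqrt{m\mu/\beta}$. An error of $\epsilon\|\mathbf w\|$ in $\Pi\mathbf w$ changes each ratio in (13) by at most $2\epsilon\sqrt m/\beta$. The next theorem therefore supplies the required accuracy, however small $\mu$ is.

**Theorem 4** *For every $D$ and $\mathbf w$, the vector $\Pi\mathbf w$ can be computed within $\epsilon\|\mathbf w\|$ with the probability, precision and cost of Theorem 2, or, given a dissection tree, with those of Theorem 3.*

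PROOF. Assume $\|\mathbf w\|=1$. For the first bound, choose $\eta$ by (4) and compute a layered basis $Q$ for $A$. Let $T$ be diagonal, with entry $\eta^k$ for each column in layer $k$, and put $Z=D^{1/2}AQT^{-1/2}$. Since $D\succeq\sum_{k\ge1}(\eta^k-\eta^{k+1})E_k$, Lemma 1 gives
$$A^TDA\succeq\chi^{-2}QTQ^T.$$
Hence $\|Z^+\|\le\chi$.

The block of $Z$ in row layer $k$ and column layer $j$ is zero for $j>k$. Otherwise its norm is at most $\eta^{(k-1-j)/2}$. Let $Y$ retain only the blocks with $j\in\{k-1,k\}$. Summing over block diagonals gives $\|Z-Y\|\le2\sqrt\eta$. Thus $Y$ has full column rank, $Y$ and $Y^+$ are moderate, and
$$\|YY^+-\Pi\|\le2\chi\sqrt\eta\le\epsilon/2.$$

Block row $k$ of $Y$ is a scaled product of layer $k$ of $A$ with $[Q_{k-1},Q_k]$. Products with $Y$ and $Y^T$ therefore take $O(\mathrm{nnz}(A)+n^2)$ operations. Sketch each block row separately and add the resulting Gram matrices. As in the proof of Theorem 2, this takes $\tilde O(\mathrm{nnz}(A)+n^\omega)$ operations. The sum $G$ satisfies $\frac12Y^TY\preceq G\preceq\frac32Y^TY$. Then $O(L)$ steps of (6), with $\mathbf c=\mathbf w$, give $YY^+\mathbf w$ within $\epsilon/2$.

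For the second bound, construct $K$ with $\theta=1/2$. By Lemma 7, $\mathbf r_*=\mathbf w-\Pi\mathbf w$, together with a unique $\mathbf g_*$, minimizes $\|\mathbf r-\mathbf w\|$ subject to $K(\mathbf r,\mathbf g)=\mathbf 0$. The same lemma shows that $K$ has full row rank and a moderate pseudoinverse. So $(\mathbf r_*-\mathbf w;\mathbf 0)=K^T\boldsymbol\lambda$ for a moderate multiplier $\boldsymbol\lambda$.

For $0<\tau\le1$, let $(\mathbf r,\mathbf g)$ solve the ordinary least-squares problem
$$\min\ \|\mathbf r-\mathbf w\|^2+\tau^{-2}\|K(\mathbf r,\mathbf g)\|^2,$$
and let $M$ be its coefficient matrix. The normal equations give
$$M^TM(\mathbf r_*-\mathbf r;\ \mathbf g_*-\mathbf g)=K^T\boldsymbol\lambda=M^T(\mathbf 0;\tau\boldsymbol\lambda).$$
Consequently $\|\mathbf r_*-\mathbf r\|\le\tau\|\boldsymbol\lambda\|$, which is at most $\epsilon/2$ for a moderate choice of $1/\tau$. The bound on $\mathbf g$ in Lemma 7 shows that $M$ has full column rank and that $M^+$ is moderate. Each entry of $\mathbf r$ occurs at only one leaf, so the fronts have size $O(f_v)$. We solve this problem as in step 3 of the preceding proof. ∎

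## 10 Conclusions

Given a bound $\chi\ge\chi_A$, weighted least squares can be solved to small forward error at the cost of unweighted sketching or nested dissection, up to factors polynomial in $\log(m\chi/\epsilon)$ and the height of the tree. Neither the range of the weights nor the number of layers enters these bounds. The results are theoretical, and we have not tested the algorithms. Several questions remain.

1. Can the logarithmic factors in the precision be removed, so that the methods are provably stable in a fixed hardware precision?
2. Can the algorithms dispense with a prior bound on $\chi$, or with randomness?
3. For a very sparse matrix without small separators and with mild weights, Kelner's bound [14] is smaller than that of Theorem 2. Is time $n\,\mathrm{nnz}(A)\,L^{O(1)}$ attainable for arbitrary weights?
4. The weights change slowly along a central path. Can the bases $P_v$ and $Q_v$ be updated more cheaply than they can be recomputed?
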